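\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^\top}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Sharp Square-Root Threshold for the Rank in\\ Low-Rank Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable solvers for low-rank representation (LRR) factorize the representation matrix through an estimated rank $d$, and their memory is proportional to $d$. Clustering guarantees take $d$ to be at least the rank of the data, but Shen, Li and Xu observed in simulations that a smaller $d$ can work. We determine how small it can be in the uncorrupted version of their model. Here $n$ samples come from $k$ random $m$-dimensional subspaces of $\R^p$, with $k$ fixed and $n\gg p+m\ln m$. For $\ln n\ll m$, exact clustering from the rank-$d$ solution has a sharp threshold at $d=\sqrt{8m\ln n}$. Below it every procedure fails, and above it a polynomial-time procedure succeeds. We also find the best attainable accuracy, which rises from $1/k$ to $1$ along an explicit curve in $d/\sqrt m$. Thus $d$ can be a vanishing fraction of the dimension of a single subspace. The same bounds hold for random projections, for which earlier subspace clustering guarantees need dimension of order $m$.
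\end{abstract}

\section{Introduction}
Subspace clustering asks for the partition of a dataset into groups that each lie in a low-dimensional subspace. A standard method is low-rank representation (LRR)~\citep{liu}. Given samples $Z=(z_1,\dots,z_n)\in\R^{p\times n}$, it solves
\begin{equation}\label{eq:lrr}
\min_{X,E}\ \frac{\lambda_1}{2}\fro{Z-ZX-E}^2+\norm{X}_*+\lambda_2\norm{E}_1
\end{equation}
and reads the clusters from the $n\times n$ matrix $X$. To avoid storing this matrix, \citet{shen} write $X=U\T V$ with $U,V\in\R^{d\times n}$ and maintain a $p\times d$ basis. Their online algorithm uses $O(pd)$ memory, so the estimated rank $d$ decides how much is saved.

The noiseless case explains the usual choice of $d$. Suppose that there are $k$ independent subspaces of dimension $m$, so that $Z$ has rank $r=km$. The projection onto the row space of $Z$ is then block diagonal~\citep{ck}, and $d=r$ preserves it. For $d<r$ this argument breaks down. Nevertheless, in their study of the influence of $d$, \citet{shen} found that $d=20$ clusters data of rank $40$ well, although it does not recover the subspaces. They suggested that spectral clustering corrects some of the errors. Their observation raises three questions.
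\begin{enumerate}[label=$(Q\arabic*)$]
\item What is the smallest $d$ for which the rank-$d$ solution still determines the clusters?\label{q1}
\item What accuracy is possible below that value?\label{q2}
\item Can these limits be reached efficiently? In particular, does $k$-means on the columns of $V$, their fully online scheme, reach them?\label{q3}
\end{enumerate}

\subsection{Contribution}
We answer these questions for the simulation model of \citet{shen} without corruption, and for the global minimizer of their program. The answer to~\ref{q1} is $d=(1+o(1))\sqrt{8m\ln n}$. The answer to~\ref{q2} is $\alpha_k(d/\sqrt{2m})+o(1)$, where
\begin{equation}\label{eq:alpha}
\alpha_k(\mu)=\int_{\R}\Phi(t+\mu)^{k-1}\,d\Phi(t)
\end{equation}
and $\Phi$ is the standard normal distribution function. The lower bounds apply to every way of post-processing the solution, whatever its running time. For~\ref{q3}, we attain both bounds by clustering the outer products of the codes. In contrast, $k$-means on the codes themselves does no better than chance whenever $d=o(m)$.

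At the threshold each subspace is mapped onto all of $\R^d$, so no subspace structure is left. What survives is a difference of order $m^{-1/2}$ in each of the $d^2$ entries of the cluster covariances. The main difficulty is that the solution is computed from the samples being clustered. The codes are therefore dependent, and each sample might leak its label through the codes of the others. We handle this through an exact formula for the likelihood of the solution, which lets $n/p$ grow arbitrarily slowly.

\subsection{Related Work}
The noiseless guarantee for LRR uses the entire row space~\citep{liu}, as does the recent guarantee for factorized self-expression of \citet{loom}. Closed forms for LRR-type programs in terms of the singular value decomposition are well known~\citep{vf}, and Prop.~\ref{prop:svd} below is a variant of them. We know of no earlier threshold for clustering from a solution of rank $d<r$.

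The closest results concern random projections. \citet{htb} show that several subspace clustering methods tolerate a reduction to dimension of order $m$, up to logarithmic terms, and \citet{wws} treat noisy data. With known Gaussian classes, \citet{reboredo} show that more than $m$ random measurements make the error vanish in the low-noise limit. These results allow more general subspaces than ours, but they need at least $m$ dimensions. In the present model we obtain $\sqrt{8m\ln n}$ and a matching converse. A square root also appears in the communication protocol of \citet{raz} for deciding which of two subspaces contains a vector.

Several ideas in the proofs are borrowed. Squared affinities are used by \citet{liu}, and the ability of quadratic kernels to separate covariances is analyzed by \citet{cbg} and \citet{kc}. Exact recovery thresholds for Gaussian location mixtures are due to \citet{ndaoud} and \citet{cy}, and our constant agrees with theirs once the effective separation is identified. We use a swapping argument as in \citet{abh}, and a contraction argument for Lloyd's iterations as in \citet{lz}. Weakly perturbed Haar measures are studied through concentration and integration by parts in \citet{cgm}.

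\subsection{Overview}
Section~\ref{sec:setup} gives the model and the algorithm. Section~\ref{sec:theory} states the results and outlines the arguments, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs are in the appendix.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\fro{\cdot}$ for the Frobenius norm and $\norm{\cdot}_*$ for the nuclear norm. For matrices, $\ip{A,B}=\tr(A\T B)$ and $\sym A=(A+A\T)/2$, and $A\otimes A$ is the operator $B\mapsto\ip{A,B}A$. Lipschitz constants refer to the Frobenius norm. Limits are taken as $m\to\infty$, and ``with high probability'' means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability. The constant $C$, and the constants in $O(\cdot)$, depend only on $k$ unless stated otherwise.

\section{Problem Formulation and Algorithm}\label{sec:setup}
Let $n=kN$ and $r=km$. A labeling $c\in[k]^n$ is \emph{balanced} if it uses each label $N$ times. We draw $c$ uniformly from the balanced labelings. The samples with label $j$ are the columns of $L_jR_j\T$, where all entries of $L_j\in\R^{p\times m}$ and $R_j\in\R^{N\times m}$ are independent standard normal variables. This is the simulation model of \citet{shen} with no corrupted entries. We do not require $p\ge r$. The accuracy of a labeling $\hat c$ is
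\[
\acc(\hat c)=\max_{\pi}\frac1n\,\#\{i:\pi(\hat c_i)=c_i\},
\]
where $\pi$ ranges over the permutations of $[k]$.

\subsection{The Rank-$d$ Solution}
With the data as dictionary and $E=0$, the factorized form of~\eqref{eq:lrr} used by \citet{shen} is
\begin{equation}\label{eq:prog}
\min_{D,U,V}\ \frac{\lambda_1}{2}\fro{Z-DV}^2+\frac12\big(\fro{U}^2+\fro{V}^2\big)+\frac{\lambda_3}{2}\fro{D-ZU\T}^2,
\end{equation}
where $D\in\R^{p\times d}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$, padded with zeros. Let $Z_d$ be the best rank-$d$ approximation of $Z$.

\begin{proposition}\label{prop:svd}
Suppose that $\sigma_d>\sigma_{d+1}$ and $\lambda_1\sigma_d^2>1$. For every $\lambda_3>0$, the minimizer of~\eqref{eq:prog} is determined by $Z_d$, up to an orthogonal change of basis in $\R^d$. The matrices $U$, $V$ and $X=U\T V$ all have the same row space as $Z_d$.
\end{proposition}

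In the regime studied below, the hypotheses hold with high probability for every fixed $\lambda_1>0$. We therefore define a \emph{decoder} to be any map, possibly randomized, from $Z_d$ to a labeling. It may depend on all parameters of the model. This includes any clustering method applied to $X$.

Let the columns of $\Psi\in\R^{n\times d}$ be the leading right singular vectors of $Z$, with independent random signs. Define the \emph{codes} and the \emph{lifted codes} by
\[
x_i=\sqrt n\,\Psi\T e_i\in\R^d,\qquad \phi_i=x_ix_i\T-I_d .
\]
Up to a common orthogonal map, the $x_i$ are the whitened columns of $V$. Put
\begin{equation}\label{eq:defs}
A_j=\frac1n\sum_{i:\,c_i=j}x_ix_i\T,\qquad \Delta_j=kA_j-I_d,\qquad \xi_i=\phi_i-\Delta_{c_i},\qquad \mu=\frac{d}{\sqrt{2m}} .
\end{equation}
Then $\Delta_j$ is exactly the average of the lifted codes in cluster $j$, and $\sum_j\Delta_j=0$.

\subsection{Algorithm}
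We will see that the $\Delta_j$ are close to the vertices of a regular simplex. Algorithm~\ref{alg} finds the span of this simplex by principal component analysis and then fits its orientation. It uses the space $\R^k_0$ of vectors in $\R^k$ whose coordinates sum to zero, and the reference vertices $s_j=e_j-\frac1k\mathbf 1$.

\begin{algorithm}[h]
\caption{Clustering the Lifted Codes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Codes $x_1,\dots,x_n\in\R^d$, and the parameters $k$ and $m$.
\STATE Compute the top $k-1$ eigenvectors of $\mathcal C=\frac1n\sum_i\phi_i\otimes\phi_i$. Identify their span isometrically with $\R^k_0$, and let $y_i\in\R^k_0$ be the projection of $\phi_i/\sqrt2$.
\STATE Choose $\Theta$ in a $(1/\ln n)$-net of the orthogonal group of $\R^k_0$ to maximize
\[
q_n(\Theta)=\frac1{n\mu^2}\sum_{i=1}^n\ln\sum_{j=1}^k\exp\big(\mu\ip{\Theta s_j,y_i}\big).
\]
\STATE Set $\hat c^{\,0}_i=\arg\max_j\ip{\Theta s_j,y_i}$.
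\STATE Starting from $\hat c^{\,0}$, repeat $\lceil\ln n\rceil$ times: average the $\phi_i$ within each cluster, and assign each $\phi_i$ to the nearest average. Call the result $\hat c^{\,1}$.
\end{algorithmic}
\end{algorithm}

For fixed $k$ the running time is polynomial in $n$ and $d$. The last step is Lloyd's algorithm for kernel $k$-means with the squared affinity $(x_i\T x_l)^2$.

\section{Theoretical Analysis}\label{sec:theory}
The following assumptions are in force from now on.
\begin{enumerate}[label=$(A\arabic*)$]
\item The number $k\ge2$ is fixed, $m\to\infty$, $1\le d\le p$ and $d=o(m)$.\label{a1}
\item $n/(p+m\ln m)\to\infty$.\label{a2}
\end{enumerate}
The restriction $d=o(m)$ loses nothing, because the transitions occur in this range and a decoder can always truncate $Z_d$ further. Some relation between $n$ and $p$ is necessary. If $p\to\infty$ with $m$ and $n$ fixed, then $Z\T Z/p$ becomes block diagonal and each leading singular vector concentrates on one cluster.

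Our first result describes the geometry of the cluster averages.

\begin{proposition}\label{prop:geom}
We have $\norm{\Delta_j}=O_P(\sqrt{d/m})$ for all $j$. If $d\to\infty$, then
\[
\ip{\Delta_j,\Delta_l}=2\mu^2\big(\ip{s_j,s_l}+o_P(1)\big)\qquad\text{for all }j,l .
\]
\end{proposition}

The lifted codes have variance about $2$ in every direction. Prop.~\ref{prop:geom} thus suggests that the $y_i$ behave like $\mu s_{c_i}$ plus standard Gaussian noise. The best accuracy for that mixture is $\alpha_k(\mu)$.

For a lower bound we must show that nothing else in $Z_d$ helps. Let $\Lambda$ be the diagonal matrix of the top $r$ eigenvalues of $Z\T Z/N$. Throughout the analysis we condition on the event
\begin{equation}\label{eq:trunc}
\tfrac12I_m\preceq S_j:=R_j\T R_j/N\preceq2I_m\qquad\text{for all }j,
\end{equation}
which is independent of $c$ and has high probability. Given $\Lambda$ and $c$, the matrix $\Psi$ has a density $\mathcal L_c$ with respect to the uniform law on $n\times d$ matrices with orthonormal columns.

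\begin{proposition}\label{prop:lik}
The likelihood $\mathcal L_c$ depends only on the partition defined by $c$. There are symmetric matrices $B_1,\dots,B_k$, determined by $(\Lambda,A_1,\dots,A_k)$, with $\norm{B_j-\Delta_j}=o_P(\sqrt{d/m})$ and the following property. With high probability, every balanced $c'$ with
$\tau:=\frac1n\sum_{i:\,c_i'\ne c_i}\norm{x_i}^2\le1/C$
satisfies
\begin{equation}\label{eq:lik}
\ln\frac{\mathcal L_{c'}(\Psi)}{\mathcal L_c(\Psi)}\ \ge\ \frac12\sum_{i=1}^n\ip{B_{c_i'}-B_{c_i},\phi_i}-Cr\tau^2 .
\end{equation}
\end{proposition}

These two propositions lead to the answer to~\ref{q2}.

\begin{theorem}\label{thm:curve}
Suppose that $d/\sqrt{2m}\to\mu_0\in[0,\infty]$, and set $\alpha_k(\infty)=1$.
\begin{enumerate}
\item Every decoder satisfies $\limsup\E\acc(\hat c)\le\alpha_k(\mu_0)$.
\item Algorithm~\ref{alg} satisfies $\acc(\hat c^{\,0})\to\alpha_k(\mu_0)$ in probability.
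\end{enumerate}
In particular, no decoder beats the trivial accuracy $1/k$ asymptotically when $d=o(\sqrt m)$.
\end{theorem}

For the first part, we reveal all but a bounded number of labels. Inequality~\eqref{eq:lik} bounds the remaining likelihood ratios from below by those of the Gaussian mixture. Likelihood ratios have mean at most one, so this one-sided bound is asymptotically an equality.

We now answer~\ref{q1}.

\begin{theorem}\label{thm:exact}
Suppose also that $\ln n=o(m)$, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item If $d\le(1-\delta)\sqrt{8m\ln n}$, then every decoder satisfies $\Pr[\acc(\hat c)=1]\to0$.
\item If $d\ge(1+\delta)\sqrt{8m\ln n}$, then Algorithm~\ref{alg} satisfies $\Pr[\acc(\hat c^{\,1})=1]\to1$.
\end{enumerate}
\end{theorem}

The constant has a simple origin. Two cluster averages are at distance about $2\mu$, and the largest deviation of a lifted code along the line joining them is about $2\sqrt{\ln n}$. Some codes cross the midpoint when $\mu<2\sqrt{\ln n}$, that is, when $d^2<8m\ln n$. Exchanging two such codes increases the likelihood.

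Both theorems transfer to projections chosen without looking at the data.

\begin{corollary}\label{cor}
Let $P\in\R^{d\times p}$ have rank $d$ and be independent of the data and the labels. Theorems~\ref{thm:curve} and~\ref{thm:exact} hold with $PZ$ in place of $Z_d$, and~\ref{a2} may then be weakened to $n/(m\ln m)\to\infty$.
\end{corollary}
\begin{proof}
We may assume that $P$ has orthonormal rows. Then $PL_j$ is a standard Gaussian matrix. Hence $PZ$ follows our model with $p=d$, and it equals its own rank-$d$ approximation.
\end{proof}

For clustering in this model, the learned basis is therefore asymptotically no better than a fixed one. Finally, the lifting step cannot be omitted. The next result covers $k$-means on the columns of $V$ and completes the answer to~\ref{q3}.

\begin{proposition}\label{prop:kmeans}
Let $\hat c$ assign each vector $Mx_i$ to the nearest of $k$ centers, with ties going to the smallest index. The matrix $M$ and the centers may depend on the data. Then $\acc(\hat c)=1/k+o_P(1)$.
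\end{proposition}

\section{Conclusion}\label{sec:conclusion}
In the model of \citet{shen}, recovering $k$ independent subspaces takes rank $km$, whereas clustering every sample takes rank $\sqrt{8m\ln n}$ and no less. The basis can thus be much smaller than a basis of any one subspace.

Our results concern the minimizer of~\eqref{eq:prog} on uncorrupted data. They do not cover sparse corruption, the iterates of a particular solver, or decoders that return to the raw samples. The distribution within the subspaces also matters. For two generic independent subspaces carrying standard Gaussian laws, the $m$ leading population eigenvectors bisect the principal angles. The two clusters then project to the same law for every $d\le m$. It would be interesting to find the threshold for such isotropic clusters when $k\ge3$.

\appendix
\section{Proofs}

\subsection{Technical Lemmas}
\begin{lemma}[\citealp{bl,be}]\label{lem:conc}
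Let $u$ be $\ell$-Lipschitz and let $b>0$.
\begin{enumerate}
\item Under a density $e^{-w}$ on a convex set, with $\nabla^2w\succeq bI$, we have $\Var u\le\ell^2/b$.
\item Consider a smooth density proportional to $e^{f}$ on $SO(r)$. Suppose that
$\frac{d^2}{dt^2}f(e^{tK}H)\le(\frac{r-2}4-b)\fro K^2$
for all $H$ and all skew-symmetric $K$. Then $\Var u\le\ell^2/b$ and $\Pr[|u-\E u|>t]\le2e^{-bt^2/(2\ell^2)}$.
\end{enumerate}
\end{lemma}
Here $(r-2)/4$ is the Ricci curvature of $SO(r)$; see \citet[Section 4.4]{agz}.

\begin{lemma}[\citealp{tropp}]\label{lem:tropp}
Independent centered symmetric $q\times q$ matrices $M_i$ satisfy
\[
\E\Big\lVert\sum_iM_i\Big\rVert\le C\Big(\ln(2q)\Big\lVert\sum_i\E M_i^2\Big\rVert\Big)^{1/2}+C\ln(2q)\Big(\E\max_i\norm{M_i}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[\citealp{or}]\label{lem:dir}
Split a uniformly random $ks\times d$ matrix with orthonormal columns into $k$ blocks of $s\ge d$ rows. The Gram matrices $A_j$ of the blocks have density proportional to $\prod_j(\det A_j)^{(s-d-1)/2}$ on $\{A_j\succ0,\ \sum_jA_j=I\}$.
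\end{lemma}

We also use the following standard facts; see \citet{vershynin} for the first, and for the Davis--Kahan theorem, net arguments and VC bounds. An $a\times b$ standard Gaussian matrix $G$ satisfies
\begin{equation}\label{eq:gauss}
\norm{G\T G-aI}=O_P(\sqrt{ab}+b).
\end{equation}
If $g\sim N(0,I)$ and $M$ is symmetric with $\norm M\le1/4$, then
\begin{equation}\label{eq:mgf}
\ln\E e^{\ip{M,\,gg\T-I}}=-\tfrac12\ln\det(I-2M)-\tr M=\fro M^2\big(1+O(\norm M)\big).
\end{equation}

\subsection{Proof of Prop.~\ref{prop:svd}}
Put $P=\lambda_1DD\T$, $K_1=\lambda_1ZZ\T$ and $K_2=\lambda_1^{-1}(ZZ\T+I/\lambda_3)^{-1}$. For fixed $D$, the minimizers are
\[
U=\lambda_1D\T K_2Z,\qquad V=\lambda_1D\T(I+P)^{-1}Z .
\]
Twice the objective then equals
\[
\tr K_1(I+P)^{-1}+\tr K_2P=\tr K_1-\sum_a w_a\T\Big(\frac{t_a}{1+t_a}K_1-t_aK_2\Big)w_a,
\]
where $(t_a,w_a)$ are the at most $d$ eigenpairs of $P$ with $t_a>0$. The matrices $K_1$ and $K_2$ commute. Maximizing over $t\ge0$ in a common eigenbasis gives
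\[
\frac t{1+t}K_1-tK_2\preceq K_3:=(K_1^{1/2}-K_2^{1/2})_+^2 .
\]
The eigenvalues of $K_3$ are a nondecreasing function of those of $ZZ\T$. This function is strictly increasing where positive, and it is positive at $\sigma_d^2$.

By Ky Fan's principle, the subtracted sum is at most the sum of the top $d$ eigenvalues of $K_3$. A matrix $P$ diagonal in the common eigenbasis attains this value. Equality forces the range of $P$ to be the column space of $Z_d$. On that space the objective is strictly convex in $P$ and, up to an additive constant, depends only on $Z_d$. This determines $P$, and hence $D$ up to an orthogonal factor. In the formulas for $U$ and $V$ we may now replace $Z$ by $Z_d$, and both matrices have rank $d$. \qed

\medskip
In our model $\sigma_d>\sigma_{d+1}$ almost surely. By~\eqref{eq:trunc}, and by~\eqref{eq:gauss} applied to $d$ rows of $L=(L_1,\dots,L_k)$, we have $\sigma_d^2\ge Nr/4$ with high probability.

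\subsection{The Law of the Singular Vectors}\label{app:law}
Write $R_j=\sqrt N\,Q_jS_j^{1/2}$. The matrix $Q_j$ is uniform among $N\times m$ matrices with orthonormal columns, and it is independent of $S_j$. Let $Q$ and $S$ be the corresponding block diagonal matrices, with the rows of $Q$ placed according to $c$. Then $Z=\sqrt N\,\tilde LQ\T$, where $\tilde L=LS^{1/2}$. Write
\[
W=\tilde L\T\tilde L=H\Lambda H\T,
\]
choosing $H$ uniformly among the orthogonal matrices for which this holds. Let $H_d$ consist of its first $d$ columns, and let $\Pi_j$ be the projection onto the $j$th block of $m$ coordinates. Then
\[
\Psi=QH_d,\qquad A_j=H_d\T\Pi_jH_d .
\]
By rotation invariance, the left singular vectors of $Z$ are uniform and independent of $(c,\Lambda,\Psi)$. For lower bounds it is thus enough to consider randomized functions of $(\Lambda,\Psi)$.

Let $\omega$ be the difference between the largest and smallest eigenvalues of $W$. We have $W=pS+S^{1/2}(L\T L-pI)S^{1/2}$, so~\eqref{eq:gauss} gives
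\[
\omega=O_P\big(p\sqrt{m/N}+\sqrt{pr}+r\big),\qquad \omega^2=O_P\big(r(p+r)\big).
\]
By~\ref{a2}, there is a deterministic $\epsilon\to0$ such that $\omega^2/N\le\epsilon r$ with high probability. \emph{From now on we condition on such a $\Lambda$.} It is independent of $c$, and all estimates are uniform in it.

\begin{lemma}\label{lem:tilt}
The matrix $H$ has a density proportional to $e^{f(H)}$ with respect to Haar measure. The function $f$ is invariant under sign changes of columns and permutations of the $k$ row blocks. For skew-symmetric $K$,
\[
\tfrac{d}{dt}f(e^{tK}H)\big|_{t=0}=\ip{K,\Xi(H)},
\]
where $\Xi$ is skew-symmetric, depends only on $W$, satisfies $\norm\Xi\le C\epsilon r$, and is $C\epsilon r$-Lipschitz in $H$.
\end{lemma}
\begin{proof}
Relative to a standard Gaussian matrix, $\tilde L$ has density $\exp\sum_j\psi(W_{jj})$. Here $W_{jj}$ are the diagonal blocks of $W$, and
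\[
\psi(M)=\ln\E\Big[(\det S_1)^{-p/2}\exp\big(-\tfrac12\ip{S_1^{-1}-I,M}\big)\Big].
\]
For a standard Gaussian matrix, $H$ is Haar distributed and independent of $\Lambda$. Hence we can take $f(H)=\sum_j\psi(W_{jj})$, which has the stated symmetries.

For $M\succeq0$, the Hessian of $\psi$ in direction $M'$ is $\frac14\Var\ip{S_1^{-1},M'}$. The variance is taken under the density on $\{I/2\preceq S_1\preceq2I\}$ proportional to
\[
(\det S_1)^{(N-m-1-p)/2}\exp\big(-\tfrac N2\tr S_1-\tfrac12\ip{S_1^{-1},M}\big).
\]
The map $S_1\mapsto\ip{S_1^{-1},M}$ is convex. So the negative logarithm of this density has Hessian at least $(N-m-1-p)/8\ge N/16$ for large $m$. The function $\ip{S_1^{-1},M'}$ is $4\fro{M'}$-Lipschitz. By Lemma~\ref{lem:conc}, $\nabla\psi$ is $(64/N)$-Lipschitz on the positive semidefinite cone.

The function $\psi$ is invariant under orthogonal conjugation, so $\nabla\psi(W_{jj})$ is diagonal in an eigenbasis of $W_{jj}$. Exchange two eigenvalues of $W_{jj}$ and apply the Lipschitz bound. This shows that any two eigenvalues of $\nabla\psi(W_{jj})$ differ by at most $64\omega/N$. Next, $\nabla\psi(\Lambda_{rr}I)=\gamma I$ for a scalar $\gamma$, and $\fro{\nabla\psi(W_{jj})-\gamma I}\le64\sqrt m\,\omega/N$. So one eigenvalue is within $64\omega/N$ of $\gamma$. The block diagonal matrix $G$ with blocks $\nabla\psi(W_{jj})$ therefore satisfies $\norm{G-\gamma I}\le128\omega/N$.

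Differentiation gives $\Xi=GW-WG$. In this commutator we may replace $G$ by $G-\gamma I$ and $W$ by $W-\Lambda_{rr}I$. The first of these has operator norm and Lipschitz constant $O(\omega/N)$ as a function of $H$. For the second, both are $O(\omega)$. The claims follow from $\omega^2/N\le\epsilon r$.
\end{proof}

In particular,
\begin{equation}\label{eq:hess}
\big|\tfrac{d^2}{dt^2}f(e^{tK}H)\big|\le C\epsilon r\fro K^2 .
\end{equation}
So Lemma~\ref{lem:conc} applies with $b=r/5$ on each of the two components of the orthogonal group. Changing the sign of the last column exchanges the components and preserves $f$, $W$ and $H_d$. Hence every $\ell$-Lipschitz function $u$ of $H$ that depends only on $(W,H_d)$ satisfies
\begin{equation}\label{eq:conc}
\Var u\le5\ell^2/r,\qquad\Pr[|u-\E u|>t]\le2e^{-rt^2/(10\ell^2)} .
\end{equation}

Define $J_j=H_d\T\Pi_j\Xi H_d$. Block symmetry and $\sum_jA_j=I$ give $\E\Delta_j=0$. Block symmetry also gives $\E J_j=\frac1k\E[H_d\T\Xi H_d]$. The last matrix is skew-symmetric, and it is diagonal by sign symmetry, so $\E J_j=0$. For unit vectors $v,v'$, the functions $v\T\Delta_jv'$ and $v\T J_jv'$ have Lipschitz constants $O(1)$ and $O(\epsilon r)$. Applying~\eqref{eq:conc} over a $\frac14$-net of the unit sphere of $\R^d$, we obtain
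\begin{equation}\label{eq:op}
\E\norm{\Delta_j}\le C\sqrt{d/m},\qquad\E\norm{J_j}\le C\epsilon r\sqrt{d/m}.
\end{equation}

\subsection{Proof of Prop.~\ref{prop:geom}}
The first claim follows from~\eqref{eq:op}. For the second, fix $j\ne l$ and put $\Pi=\Pi_j-\Pi_l$. Let $h_a$ be the columns of $H$, and put $u_{ab}=h_a\T\Pi h_b$ for $a,b\le d$. These variables have mean zero, and $\E u_{ab}^2=O(1/r)$ by~\eqref{eq:conc}. We compute the second moment of $u=u_{ab}$ for $a\neq b$.

For $s<t$, let $\partial_{st}$ denote differentiation along the left action of $K_{st}=e_se_t\T-e_te_s\T$. Invariance of Haar measure gives $\E[\partial_{st}w+w\,\partial_{st}f]=0$ for smooth $w$. Taking $w=u\,\partial_{st}u$ and summing yields
\begin{equation}\label{eq:ibp}
\E\Big[u\sum\partial_{st}^2u+\sum(\partial_{st}u)^2+u\sum\partial_{st}u\,\partial_{st}f\Big]=0 .
\end{equation}
We have $\sum K_{st}^2=-(r-1)I$ and $\sum K_{st}\Pi K_{st}=\Pi-(\tr\Pi)I=\Pi$. With $M=\sym(h_ah_b\T)$, we also have $\partial_{st}u=\ip{K_{st},\Pi M-M\Pi}$. Hence
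\begin{align*}
\sum\partial_{st}^2u&=-2ru,\\
\sum(\partial_{st}u)^2&=2\fro{\Pi M-M\Pi}^2=h_a\T\Pi^2h_a+h_b\T\Pi^2h_b-2(u_{aa}u_{bb}+u^2),\\
\sum\partial_{st}u\,\partial_{st}f&=2h_a\T(\Pi\Xi-\Xi\Pi)h_b .
\end{align*}
The second line has mean $4/k+O(1/r)$. The third is $O(\epsilon r)$-Lipschitz, so its covariance with $u$ is $O(\epsilon)$ by~\eqref{eq:conc}. Thus~\eqref{eq:ibp} reads $2r\,\E u^2=4/k+o(1)$. Summing over all entries and using $d\to\infty$, we get
\[
\E\fro{\Delta_j-\Delta_l}^2=k^2\Big(d(d-1)\frac{2+o(1)}{kr}+O(d/r)\Big)=(4+o(1))\mu^2 .
\]
The function $\fro{\Delta_j-\Delta_l}$ is $O(1)$-Lipschitz, so its variance is $O(1/r)=o(\mu^2)$. All pairwise distances are therefore $(2+o_P(1))\mu$. Since $\sum_j\Delta_j=0$, these distances determine the inner products, which are as stated. \qed

\subsection{Proof of Prop.~\ref{prop:lik}}
\paragraph{The likelihood.} Write $A=(A_1,\dots,A_k)$. The orthogonal matrices $H$ with a given value of $A$ form a single orbit $\mathcal F_A$ of the group $O(m)^k\times O(r-d)$. The first factor acts on the row blocks, and the second on the last $r-d$ columns. Let $\rho(A)$ be the average of $e^f$ under the invariant probability measure on $\mathcal F_A$. By Lemma~\ref{lem:dir}, $A$ has density proportional to $\rho(A)\prod_j(\det A_j)^{(m-d-1)/2}$.

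Given $A$ and $c$, the $k$ row blocks of $\Psi=QH_d$ are independent, and each is uniform among $N\times d$ matrices with Gram matrix $A_j$. The same is true when $\Psi$ is uniformly distributed. Applying Lemma~\ref{lem:dir} with $s=N$ and dividing, we find
\begin{equation}\label{eq:exact}
\mathcal L_c(\Psi)=\mathrm{const}\cdot\rho(A)\prod_j(\det A_j)^{-(N-m)/2}.
\end{equation}
The constant does not depend on $c$, and the expression is symmetric in the blocks.

Replacing $c$ by $c'$ changes $A_j$ to $A_j+\Gamma_j$, where $\sum_j\Gamma_j=0$ and $\sum_j\fro{\Gamma_j}\le2\tau$. We work on the event that all $\norm{\Delta_j}\le1/2$, and take $\tau$ below a small constant.

\paragraph{The factor $\rho$.} We map $H=(H_d,H_\perp)\in\mathcal F_A$ to $H'=(H_d',H_\perp')$ as follows. Set
\[
H_d'=\sum_j\Pi_jH_d\,(I+A_j^{-1}\Gamma_j)^{1/2},
\]
with the square root given by its power series. That square root is self-adjoint for the inner product defined by $A_j$, so $H_d'^\top\Pi_jH_d'=A_j+\Gamma_j$. In particular $H_d'$ has orthonormal columns. With $F=H_d'-H_d$, set
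\[
H_\perp'=(H_\perp-H_d'F\T H_\perp)\,(I-H_\perp\T FF\T H_\perp)^{-1/2}.
\]
This is the polar factor of $(I-H_d'H_d'^\top)H_\perp$, so $H'\in\mathcal F_{A+\Gamma}$. The map commutes with the group action, and therefore carries one invariant measure to the other. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ln\frac{\rho(A+\Gamma)}{\rho(A)}=\ln\E\big[e^{f(H')-f(H)}\mid A\big]\ge\E\big[f(H')-f(H)\mid A\big].
\end{equation}

Put $Y=\frac12\sum_j\Pi_jH_dA_j^{-1}\Gamma_j$ and $K=YH_d\T-H_dY\T$. Note that $H_d\T Y=\frac12\sum_j\Gamma_j=0$. Expanding the square roots gives, to first order,
\[
H_d'\approx H_d+Y=H_d+KH_d,\qquad H_\perp'\approx H_\perp-H_dY\T H_\perp=H_\perp+KH_\perp .
\]
Each omitted term of these power series has at least two factors of Frobenius norm $O(\tau)$. The remainders are thus $O(\tau^2)$ in \emph{nuclear} norm. Expanding the logarithm in the same way, we get $H'=e^{K'}H$ with $K'$ skew-symmetric, $\fro{K'}=O(\tau)$ and $\norm{K'-K}_*=O(\tau^2)$. By~\eqref{eq:hess} and the bound on $\norm\Xi$,
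\begin{equation}\label{eq:taylor}
f(H')-f(H)=\ip{K,\Xi}+O(\epsilon r\tau^2)=\sum_j\ip{\Gamma_j,A_j^{-1}J_j}+O(\epsilon r\tau^2).
\end{equation}

\paragraph{The determinants.} Since $-\ln\det$ is convex and $\sum_j\Gamma_j=0$, the logarithm of the product in~\eqref{eq:exact} increases by at least
\[
-\frac{N-m}2\sum_j\ip{A_j^{-1},\Gamma_j}=\frac{n-r}2\sum_j\ip{I-(I+\Delta_j)^{-1},\Gamma_j}.
\]
Combining this with~\eqref{eq:jensen} and~\eqref{eq:taylor} gives $\ln(\mathcal L_{c'}/\mathcal L_c)\ge\frac n2\sum_j\ip{B_j,\Gamma_j}-Cr\tau^2$, where
\[
B_j=\Big(1-\frac rn\Big)\big(I-(I+\Delta_j)^{-1}\big)+\frac2n\sym\big(A_j^{-1}\E[J_j\mid A]\big).
\]
This is~\eqref{eq:lik} with $x_ix_i\T$ in place of $\phi_i$. The two versions agree because both labelings are balanced. Finally, by~\eqref{eq:op},
\[
\norm{B_j-\Delta_j}\le C\Big(\frac rn\norm{\Delta_j}+\norm{\Delta_j}^2+\frac1n\E\big[\norm{J_j}\mid A\big]\Big)=o_P(\sqrt{d/m}).
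\]
This completes the proof. \qed

\subsection{The Lifted Codes}
The conditional law of $\Psi$ given $(c,A)$ can be realized as follows. Take independent vectors $g_i\sim N(0,I_d)$, independent of $(c,A)$, and set
\begin{equation}\label{eq:rep}
x_i=T_{c_i}g_i,\qquad T_j=(I+\Delta_j)^{1/2}\hat S_j^{-1/2},\qquad\hat S_j=\frac1N\sum_{i:\,c_i=j}g_ig_i\T .
\end{equation}
By~\eqref{eq:gauss}, $\norm{\hat S_j-I}=O_P(\sqrt{d/n})$, and so $\norm{T_j-I}=o_P(1)$. Put $\zeta_i=g_ig_i\T-I$ and $\bar\zeta_j=\hat S_j-I$. For $c_i=j$ we then have $\xi_i=T_j(\zeta_i-\bar\zeta_j)T_j\T$. Define
\[
\mathcal N=\frac1n\sum_i\xi_i\otimes\xi_i,\qquad y_i^\circ=\frac1{2\mu}\big(\ip{\Delta_j,\phi_i}\big)_{j\le k}\in\R^k_0 .
\]

\begin{lemma}\label{lem:lift}
Suppose that $\liminf\mu>0$.
\begin{enumerate}
\item On symmetric matrices, $\norm{\mathcal N-2\,\Id}=o_P(\mu^2)$ and $\norm{\mathcal C}=O_P(\mu^2)$.
\item After an orthogonal change of basis in $\R^k_0$, the vectors $y_i$ of Algorithm~\ref{alg} satisfy $\frac1n\sum_i\norm{y_i-y_i^\circ}^2=o_P(\mu^2)$.
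\item If $\mu\to\infty$, then $\frac1n\sum_i\norm{y_i^\circ-\mu s_{c_i}}^2=o_P(\mu^2)$.
\item If $\mu\to\mu_0<\infty$, the empirical law of $(c_i,y_i^\circ)$ converges weakly in probability to the law $\mathcal G$ of $(j,\mu_0s_j+g)$. Here $j$ is uniform on $[k]$ and $g$ is an independent standard Gaussian vector in $\R^k_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The $\zeta_i$ have covariance $2\,\Id$ on symmetric matrices. We have $\E\fro{\zeta_i}^4=O(d^4)$, and $\E\ip{M,\zeta_i}^4=O(\fro M^4)$ by~\eqref{eq:mgf}. Cauchy--Schwarz gives $\norm{\E\,\fro{\zeta_i}^2\,\zeta_i\otimes\zeta_i}=O(d^2)$. Also $\E\max_i\fro{\zeta_i}^4=O((d+\ln n)^4)$. By Lemma~\ref{lem:tropp}, the average of $\zeta_i\otimes\zeta_i$ over a cluster is within $O_P(\sqrt\beta+\beta)$ of $2\,\Id$, where
\[
\beta=(d+\ln n)^2\ln(2d)/n .
\]
Assumption~\ref{a2} gives $\beta=o(\mu^2)$, and then $\sqrt\beta=o(\mu^2)$ because $\mu$ is bounded below. Centering changes the operator by $\fro{\bar\zeta_j}^2=O_P(d^2/n)=o_P(\mu^2)$. The map $M\mapsto T_jMT_j\T$ is $\Id+o_P(1)$. This proves the bound on $\mathcal N$.

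The $\xi_i$ sum to zero within each cluster, so
\[
\mathcal C=\mathcal N+\frac1k\sum_j\Delta_j\otimes\Delta_j .
\]
By Prop.~\ref{prop:geom}, the last term has $k-1$ nonzero eigenvalues, each $(2/k+o_P(1))\mu^2$. This bounds $\mathcal C$.

(2) Let $\mathcal U^\circ\phi=(\ip{\Delta_j,\phi})_j/(\sqrt2\mu)$. This map vanishes on the orthogonal complement of the span of the $\Delta_j$. On that span it is within $o_P(1)$ of an isometry onto $\R^k_0$. By the Davis--Kahan theorem, the span is within angle $o_P(1)$ of the top eigenspace of $\mathcal C$. So in a suitable basis $y_i=\mathcal U\phi_i/\sqrt2$ with $\norm{\mathcal U-\mathcal U^\circ}=o_P(1)$. The average in question is at most $k\norm{\mathcal U-\mathcal U^\circ}^2\norm{\mathcal C}$.

(3) By Prop.~\ref{prop:geom}, $y_i^\circ=\mu s_{c_i}+\mathcal U^\circ\xi_i/\sqrt2+o_P(\mu)$ uniformly in $i$. The middle term has mean square $O_P(\norm{\mathcal N})=o_P(\mu^2)$.

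(4) We use the same decomposition. For $c_i=j$,
\[
\ip{\Delta_l,\xi_i}-\ip{\Delta_l,\zeta_i}=\ip{T_j\T\Delta_lT_j-\Delta_l,\ \zeta_i-\bar\zeta_j}-\ip{\Delta_l,\bar\zeta_j}.
\]
By the estimates in (1), the mean square of this difference over $i$ is $o_P(1)$. Given $A$, the vectors $\mathcal U^\circ\zeta_i/\sqrt2$ are i.i.d. Since $\norm{\Delta_l}=o_P(1)$, formula~\eqref{eq:mgf} shows that their law tends to the standard Gaussian law on $\R^k_0$. The law of large numbers finishes the proof.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that $\ln n=o(m)$ and $\liminf\mu^2/\ln n>0$. Let $M$ be a symmetric matrix determined by $A$, with $\norm M=O_P(\sqrt{d/m})$ and $\fro M=(1+o_P(1))\mu$. Then for every $j$,
\[
\max_{i:\,c_i=j}\ip{M,\xi_i}=2\mu\sqrt{\ln n}+o_P(\mu^2).
\]
Moreover, $\max_i\norm{x_i}^2=O_P(d)$.
\end{lemma}
\begin{proof}
The hypotheses imply $\ln n=o(d)$. So $\max_i\norm{g_i}^2=O_P(d)$, which gives the last claim. Put $M'=(I+\Delta_j)^{1/2}M(I+\Delta_j)^{1/2}$. By~\eqref{eq:rep}, uniformly over cluster $j$,
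\begin{align*}
|\ip{M,\xi_i}-\ip{M',\zeta_i}|&=|g_i\T(\hat S_j^{-1/2}M'\hat S_j^{-1/2}-M')g_i|\\
&=O_P\big(d\sqrt{d/m}\sqrt{d/n}\big)=O_P\big(\mu^2\sqrt{m/n}\big)=o_P(\mu^2).
\end{align*}
Condition on $A$, in a set of high probability on which $\norm{M'}\to0$ and $\fro{M'}/\mu\to1$. By~\eqref{eq:mgf}, $\mu^{-2}\ln\E e^{s\ip{M',\zeta_i}}\to s^2$ for every real $s$. The G\"artner--Ellis theorem gives, for fixed $t>0$,
\[
\Pr[\ip{M',\zeta_i}\ge t\mu^2]=\exp\big(-(t^2/4+o(1))\mu^2\big).
\]
These $N=n/k$ variables are independent. Along any subsequence on which $\ln n/\mu^2\to b$, their maximum divided by $\mu^2$ therefore tends to $2\sqrt b$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}\label{app:curve}
We first record a monotonicity property. Let $d'\ge d$ with $d'=o(m)$. If $d'\le p$, then $Z_d$ is a function of $Z_{d'}$. If $d'>p$, then $Z$ can be taken to be the first $p$ rows of a dataset $Z'$ with $d'$ rows, and $Z'_{d'}=Z'$. In both cases, an impossibility result for $d'$ implies the same result for $d$.

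Every labeling has accuracy at least $1/k=\alpha_k(0)$. So the case $\mu_0=0$ follows from the first part for small positive $\mu_0$. Assume now that $\mu_0>0$.

\paragraph{The algorithm.} Let $\mu_0<\infty$. By Lemma~\ref{lem:lift}, the empirical law of $(c_i,y_i)$ tends to $\mathcal G$ and has second moment $O_P(1)$. The summands of $q_n$ are Lipschitz in $y_i$, and $O(\norm{y_i})$-Lipschitz in $\Theta$. Hence $q_n$ converges uniformly in probability to its counterpart under $\mathcal G$. Up to constants, this limit is minus the relative entropy between the Gaussian mixture and its image under $\Theta$. Gaussian location mixtures are identifiable, so the maximizers are exactly the maps that permute the $s_j$.

Step 2 thus returns a map within $o_P(1)$ of such a permutation. The decision boundaries have $\mathcal G$-measure zero. So the accuracy tends to the probability that the first coordinate of $\mu_0s_1+g$ is the largest, which is $\alpha_k(\mu_0)$.

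If $\mu_0=\infty$, then $y_i/\mu-s_{c_i}$ has mean square $o_P(1)$. Hence $q_n$ tends uniformly to $\frac1k\sum_l\max_j\ip{\Theta s_j,s_l}$. This has the same maximizers, and the accuracy tends to one.

\paragraph{The lower bound.} We may assume $\mu_0<\infty$. Fix a decoder and an integer $q$. Choose distinct indices $i_1,\dots,i_q$ uniformly at random, and reveal the labels of all other samples.

We first remove the maximum over permutations from the accuracy. Give each $\pi$ the score $\#\{i:\pi(\hat c_i)=c_i\}+\sqrt n\,u_\pi$, where the $u_\pi$ are independent and uniform on $[0,1]$. Let $\hat\pi$ have the highest score. Then
\[
\E\acc(\hat c)\le\Pr[\hat\pi(\hat c_{i_1})=c_{i_1}]+n^{-1/2}.
\]
Omitting the $q$ hidden indices from the scores changes $\hat\pi$ with probability $O(q/\sqrt n)$. After this omission, the prediction uses only revealed information. Hence
\begin{equation}\label{eq:genie}
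\E\acc(\hat c)\le\E\max_j\Pr[c_{i_1}=j\mid\Psi,\ i_1,\dots,i_q,\ \text{revealed labels}]+o(1).
\end{equation}

For a permutation $\sigma$ of $[q]$, let $c^\sigma$ give sample $i_t$ the label $c_{i_{\sigma(t)}}$, and put $\ell_\sigma=\mathcal L_{c^\sigma}/\mathcal L_c$. The posterior probability in~\eqref{eq:genie} equals
\[
\sum_{\sigma:\,c_{i_{\sigma(1)}}=j}\ell_\sigma\Big/\sum_\sigma\ell_\sigma .
\]
The denominator is at least one. So this is a bounded continuous function of the hidden labels and the $\ell_\sigma$.

We apply Prop.~\ref{prop:lik} to $c^\sigma$. The average of $\norm{x_i}^2$ is $d$, so $\tau=O_P(d/n)$ and $r\tau^2=o_P(1)$. Moreover,
\[
\frac1n\sum_i\ip{B_j-\Delta_j,\phi_i}^2\le d\,\norm{B_j-\Delta_j}^2\norm{\mathcal C}=o_P(1).
\]
Therefore $\ell_\sigma\ge\tilde\ell_\sigma$, where $\tilde\ell_\sigma$ is zero on an event of vanishing probability and otherwise
\[
\tilde\ell_\sigma=\exp\Big(\mu\sum_{t=1}^q\ip{s_{c_{i_{\sigma(t)}}}-s_{c_{i_t}},\,y^\circ_{i_t}}+o_P(1)\Big).
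\]
By Lemma~\ref{lem:lift}, the pairs $(c_{i_t},y_{i_t}^\circ)$ converge in law to $q$ independent samples $(j_t,w_t)$ from $\mathcal G$. Jointly with them, $\tilde\ell_\sigma$ converges to the corresponding likelihood ratio in the Gaussian mixture, which has mean one. Fatou's lemma gives $\liminf\E\tilde\ell_\sigma\ge1$, while $\E\ell_\sigma\le1$. Thus $\E|\ell_\sigma-\tilde\ell_\sigma|\to0$.

It follows that the right side of~\eqref{eq:genie} tends to $\E\max_j\Pr[j_1=j\mid w,\nu]$. Here $w=(w_1,\dots,w_q)$, and $\nu$ records how often each label occurs among $j_1,\dots,j_q$. Without $\nu$, this quantity equals $\alpha_k(\mu_0)$. The $j_t$ are independent given $w$, so the mutual informations satisfy
\[
q\,I(j_1;\nu\mid w)=\sum_tI(j_t;\nu\mid w)\le I(j_1,\dots,j_q;\nu\mid w)\le k\ln(q+1).
\]
By Pinsker's inequality, knowing $\nu$ adds at most $\sqrt{k\ln(q+1)/(2q)}$. Letting $q\to\infty$ completes the proof. \qed

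\subsection{Proof of Theorem~\ref{thm:exact}}
\paragraph{The lower bound.} By the monotonicity in Appendix~\ref{app:curve}, we may take $d=\lfloor(1-\delta)\sqrt{8m\ln n}\rfloor$. Then $\mu=(2(1-\delta)+o(1))\sqrt{\ln n}$.

Put $M=(B_2-B_1)/2$. By Props.~\ref{prop:geom} and~\ref{prop:lik}, Lemma~\ref{lem:max} applies to $M$ and $-M$, and $\ip{M,\Delta_2-\Delta_1}=(2+o_P(1))\mu^2$. Let $i$ maximize $\ip{M,\xi_i}$ in cluster 1, and let $i'$ maximize $\ip{-M,\xi_{i'}}$ in cluster 2. Let $c'$ exchange their labels. Then $\tau=O_P(d/n)$ and $r\tau^2=o_P(\mu^2)$, so~\eqref{eq:lik} gives
\[
\ln\frac{\mathcal L_{c'}}{\mathcal L_c}\ge\ip{M,\phi_i-\phi_{i'}}-o_P(\mu^2)=-2\mu^2+4\mu\sqrt{\ln n}+o_P(\mu^2).
\]
This is positive with high probability. The prior on balanced partitions is uniform, so maximum likelihood has the largest probability of exact recovery among all decoders. We have shown that it fails with high probability.

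\paragraph{The algorithm.} Now $\mu\ge2(1+\delta)\sqrt{\ln n}$. Apply Lemma~\ref{lem:max} with $M=(\Delta_l-\Delta_j)/2$. With high probability, for all $i$, $j=c_i$ and $l\ne j$,
\begin{equation}\label{eq:margin}
\begin{split}
\fro{\phi_i-\Delta_l}^2-\fro{\phi_i-\Delta_j}^2&=\fro{\Delta_l-\Delta_j}^2-2\ip{\Delta_l-\Delta_j,\xi_i}\\
&\ge4\mu^2-8\mu\sqrt{\ln n}-o(\mu^2)\ \ge\ \delta\mu^2 .
\end{split}
\end{equation}
By Theorem~\ref{thm:curve} and Lemma~\ref{lem:lift}, there is a deterministic $\eta\to0$ such that, with high probability, $\hat c^{\,0}$ makes at most $\eta n$ errors after relabeling and $\norm{\mathcal N}\le\eta\mu^2$. We may also assume $\fro{\Delta_j}\le2\mu$. The rest of the argument is deterministic.

Suppose that the current labeling makes $e\le\eta n$ errors, and write its cluster averages as $\Delta_j+\Gamma_j$. A signed sum of at most $e$ of the $\xi_i$ has norm at most $\sqrt{en\norm{\mathcal N}}$. The $\xi_i$ sum to zero over each true cluster, so
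\[
\fro{\Gamma_j}\le\frac Cn\Big(e\mu+\sqrt{en\norm{\mathcal N}}\Big)=O\big(\mu\sqrt{\eta e/n}\big).
\]
Using these averages changes the left side of~\eqref{eq:margin} by $-2\ip{\xi_i,\Gamma_l-\Gamma_j}+O(\eta\mu^2)$. For large $m$, sample $i$ can therefore be misassigned in the next round only if $\ip{\xi_i,\Gamma_l-\Gamma_j}\ge\delta\mu^2/3$ for some $l$. The number of such samples is at most
\[
\sum_{j,l}\frac{n\norm{\mathcal N}\,\fro{\Gamma_l-\Gamma_j}^2}{(\delta\mu^2/3)^2}\le\frac{C\eta^2}{\delta^2}\,e\le\frac e3 .
\]
After $\lceil\ln n\rceil$ rounds no error remains. \qed

\subsection{Proof of Prop.~\ref{prop:kmeans}}
The rule partitions $\R^d$ into cells $\mathcal A_1,\dots,\mathcal A_k$, each an intersection of at most $k-1$ half-spaces. This class of sets is closed under invertible linear maps and has VC dimension $O(d)=o(n)$. By~\eqref{eq:rep} and uniform convergence, the fraction of cluster $j$ that lies in a cell is the $N(0,T_jT_j\T)$-measure of that cell, up to $o_P(1)$.

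Membership in a cell depends only on a projection of dimension at most $k-1$, and $\norm{T_j-I}=o_P(1)$. So this measure equals the standard Gaussian measure $\gamma$ of the cell up to $o_P(1)$, uniformly over cells. Every matching of cells to clusters therefore has accuracy $\frac1k\sum_j\gamma(\mathcal A_j)+o_P(1)=\frac1k+o_P(1)$. \qed

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2016)]{abh} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem[Anderson et~al.(2010)]{agz} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem[Bakry and \'Emery(1985)]{be} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
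\bibitem[Chen and Yang(2021)]{cy} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[Collins et~al.(2009)]{cgm} B.~Collins, A.~Guionnet, and E.~Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. \emph{Adv. Math.}, 2009.
\bibitem[Costeira and Kanade(1998)]{ck} J.~Costeira and T.~Kanade. A multibody factorization method for independently moving objects. \emph{Int. J. Comput. Vis.}, 1998.
\bibitem[Couillet and Benaych-Georges(2016)]{cbg} R.~Couillet and F.~Benaych-Georges. Kernel spectral clustering of large dimensional data. \emph{Electron. J. Stat.}, 2016.
\bibitem[Heckel et~al.(2017)]{htb} R.~Heckel, M.~Tschannen, and H.~B\"olcskei. Dimensionality-reduced subspace clustering. \emph{Information and Inference}, 2017.
\bibitem[Kammoun and Couillet(2023)]{kc} A.~Kammoun and R.~Couillet. Covariance discriminative power of kernel clustering methods. \emph{Electron. J. Stat.}, 2023.
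\bibitem[Liu et~al.(2013)]{liu} G.~Liu, Z.~Lin, S.~Yan, J.~Sun, Y.~Yu, and Y.~Ma. Robust recovery of subspace structures by low-rank representation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2013.
\bibitem[Lu and Zhou(2016)]{lz} Y.~Lu and H.~H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
\bibitem[Mrabah et~al.(2026)]{loom} N.~Mrabah, Y.~Melki, M.~Bouguessa, R.~Ksantini, S.~Murtaza, and T.~Zia. LoomSC: Scalable deep subspace clustering with projector factorization and exact spectral reduction. arXiv:2610.10266, 2026.
\bibitem[Ndaoud(2022)]{ndaoud} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.}, 2022.
\bibitem[Olkin and Rubin(1964)]{or} I.~Olkin and H.~Rubin. Multivariate beta distributions and independence properties of the Wishart distribution. \emph{Ann. Math. Statist.}, 1964.
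\bibitem[Raz(1999)]{raz} R.~Raz. Exponential separation of quantum and classical communication complexity. In \emph{STOC}, 1999.
\bibitem[Reboredo et~al.(2016)]{reboredo} H.~Reboredo, F.~Renna, R.~Calderbank, and M.~R.~D. Rodrigues. Bounds on the number of measurements for reliable compressive classification. \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem[Shen et~al.(2015)]{shen} J.~Shen, P.~Li, and H.~Xu. Efficient online minimization for low-rank subspace clustering. arXiv:1503.08356, 2015.
\bibitem[Tropp(2016)]{tropp} J.~A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}, 2016.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vidal and Favaro(2014)]{vf} R.~Vidal and P.~Favaro. Low rank subspace clustering (LRSC). \emph{Pattern Recognit. Lett.}, 2014.
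\bibitem[Wang et~al.(2019)]{wws} Y.~Wang, Y.-X. Wang, and A.~Singh. A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data. \emph{IEEE Trans. Inf. Theory}, 2019.
\end{thebibliography}
\end{document}
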